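\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbb}{\mathbf{b}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbs}{\mathbf{s}}
\newcommand{\bbw}{\mathbf{w}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}

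\title{An Exponential Lower Bound for\\ Proportional Response Dynamics in Exchange Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The allocations of lazy proportional response are known to converge to a competitive equilibrium in Arrow-Debreu markets with gross substitutes utilities and normal goods. We show that bringing every agent close to her equilibrium utility can take exponentially many rounds. For every fixed laziness parameter, we construct markets of polynomial bit length in which all $n$ agents have the same linear utility function. The dynamics starts at an equilibrium, except that one agent's money is increased by a $2^{-\Omega(n)}$ fraction. For $2^{\Omega(n)}$ rounds, every bid stays exponentially close to its equilibrium value. Later, in each of $2^{\Omega(n)}$ consecutive rounds, a third of the agents receive only a $2^{-\Omega(n)}$ fraction of the utility of their own endowments. The same holds for strictly concave CES utilities with an exponent exponentially close to $1$. The agents who lose hold an exponentially small share of the total wealth, which is unavoidable for linear utilities. In contrast, in our linear markets the average of the first $T$ allocations gives every agent a $1-\calO(n^3/T)$ fraction of her equilibrium utility.
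\end{abstract}

\section{Introduction}

At a competitive equilibrium, every agent sells her endowment and buys a best affordable bundle, and all markets clear. Arrow and Debreu~\cite{AD54} proved that such an outcome exists under mild conditions. For linear utilities it can be computed in polynomial time~\cite{Jain07}, and it can be approximated by a simple auction~\cite{GK06}. Much less is known about how quickly agents can reach it by trading, when each of them sees only her own purchases and revenue.

Proportional response (PR) is a leading model of such trading. In each round, agents place monetary bids on goods, and each good is divided in proportion to the bids on it. Each agent then splits her next spending in proportion to what the goods contributed to her utility. In Fisher markets, where budgets are fixed, PR converges at rate $\calO(1/T)$ for linear utilities and at a linear rate for other substitute CES utilities~\cite{Zhang11,BDX11,CCT18}. In exchange (Arrow-Debreu) markets, the budgets come from sales. For this setting, Br\^anzei, Devanur and Rabani~\cite{BDR21} introduced \emph{lazy} PR, in which an agent spends only a fraction $\alpha$ of her money in each round, and proved that it converges for linear and substitute CES utilities. Cheung, Cole and Tao~\cite{CCT25} extended PR to gross substitutes (GS) utilities with normal goods. In Fisher markets they obtained an $\calO(1/T)$ rate for the average prices, and in exchange markets they proved that the allocations of lazy PR converge.

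These exchange market theorems come without a rate. Since goods are consumed in every round, the individual allocations matter to the agents. This leads to the following question: does lazy PR give every agent approximately her equilibrium utility after polynomially many rounds?

\paragraph{Our contributions.} The answer is no, even if ``approximately'' allows an exponential factor. For every fixed $\alpha\in(0,1]$ we construct markets of polynomial bit length with $n$ agents who share one linear utility function. We start at an equilibrium and increase one agent's money by a $2^{-\Omega(n)}$ fraction. The bids barely move for exponentially many rounds. After that come $2^{\Omega(n)}$ consecutive rounds, in each of which a third of the agents receive a $2^{-\Omega(n)}$ fraction of the utility they would have by not trading (Theorem~\ref{thm:main}). We add some remarks.
\begin{enumerate}
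\item An agent can afford her endowment at any prices. So these allocations are far from equilibrium for \emph{every} price vector, not only for the prices that the dynamics produces.
\item Selecting the best iterate does not help. From another start of polynomial bit length, each of the first $2^{\Omega(n)}$ allocations is this bad (Corollary~\ref{cor:best}).
\item The bound also holds for strictly concave CES utilities with exponent $1-2^{-\Theta(n^2)}$. They satisfy all the assumptions of~\cite{CCT25}, so the exchange market theorem there cannot be given a polynomial time bound that covers every agent.
\item For linear utilities we show where the lower bound stops (Section~\ref{sec:upper}). From any positive start of polynomial bit length, the \emph{average} allocation is good for every agent after polynomially many rounds, and only exponentially poor agents can have exponentially many bad rounds. If the budgets are frozen, as in a Fisher market, our perturbation is harmless.
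\end{enumerate}

Laziness damps fast price oscillations quickly. Slow oscillations can last exponentially long, but they hardly affect utilities. Our proof uses the nonlinearity of PR to convert a slow oscillation into a fast one. When each agent is much poorer than her predecessors, she reacts to them and has almost no effect on them, so the market behaves as a feed-forward circuit. An agent who spends most of her money on her own good is a lightly damped oscillator. The central step, Lemma~\ref{lem:doubler}, shows that a constant number of such agents can double the frequency of an oscillation while keeping it nearly sinusoidal. Hence $\calO(n)$ agents can raise a frequency of $2^{-\Theta(n)}$ to a constant. Another $\calO(n)$ agents raise the resulting signal to a high power.

\paragraph{Further Related Work.}
The study of PR began with the money-free dynamics of Wu and Zhang~\cite{WZ07}. The works closest to ours are~\cite{BDR21} and~\cite{CCT25}, and Theorem~\ref{thm:upper} is a quantitative form of the potential argument of~\cite{BDR21}. We know of no earlier superpolynomial lower bound on the time that lazy PR needs to reach an approximate equilibrium.

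For learning in games, slow iterates with fast averages were exhibited for optimistic multiplicative weights by Cai et al.~\cite{Cai24} and Zou~\cite{Zou26}. Anagnostides et al.~\cite{APPS26} proved exponential lower bounds for follow the regularized leader in potential games. Those constructions rely on the slow recovery of actions whose weights have been driven very low. Here the logarithms of the bids stay polynomially bounded, and the delay comes from resonance.

Some of our tools come from other fields. Doubling a frequency with a nonlinearity and a tuned filter is classical in radio engineering, and Lemma~\ref{lem:response} gives the first two terms of a Volterra series. Lemma~\ref{lem:source} is an instance of transient growth in non-normal systems~\cite{TE05}. Cascades from low to high frequencies have been constructed for partial differential equations~\cite{CKSTT10,Tao16}. No result of these works is used in our proofs.

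\paragraph{Roadmap} Section~\ref{sec:setting} defines the markets. Section~\ref{sec:lower} describes lazy PR and proves the lower bound. Section~\ref{sec:upper} gives the complementary upper bounds.

\paragraph{Notations} We write $\one$ for the all-ones vector, $\one_i$ for the $i$-th unit vector, and $\ii$ for the imaginary unit. Hidden constants may depend on $\alpha$.

\section{Setting of Exchange markets}\label{sec:setting}

There are $n$ agents and $n$ goods, numbered $0,\dots,n-1$. Agent $i$ owns one unit of good $i$ and has a concave, strictly increasing utility function $u_i$.

\begin{definition}[Exchange market equilibrium]
A pair $(\bbx^*,\bbp^*)$ with $\bbp^*>0$ is an equilibrium if $\sum_i x^*_{ij}=1$ for every $j$, and each $\bbx_i^*$ maximizes $u_i(\bbx_i)$ subject to $\bbx_i\ge0$ and $\bbp^{*\top}\bbx_i\le p_i^*$. Its bids are $b^*_{ij}=p_j^*x^*_{ij}$.
\end{definition}

At any prices, the optimal utility of agent $i$ is at least $u_i(\one_i)$. We state the lower bound against this benchmark.

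\paragraph{Balanced Markets} Let $\bbb^*$ be a positive matrix whose $i$-th row and $i$-th column have the same sum $w_i$, for every $i$. Let $x^*_{ij}=b^*_{ij}/w_j$. For $\rho\in(0,1]$, the \emph{balanced market} $(\bbb^*,\rho)$ has the utility functions
\[
u_i(\bbx_i)=\sum_j b^*_{ij}\,(x_{ij}/x^*_{ij})^\rho .
\]
For $\rho=1$, every agent has the utility function $\sum_j w_jx_j$. For $\rho<1$, these are strictly concave CES utilities, whose demand satisfies GS and has normal goods. Since $\nabla u_i(\bbx_i^*)=\rho\bbw$ and $\bbw^\top\bbx_i^*=w_i$, we have the following.

\begin{observation}
The pair $(\bbx^*,\bbw)$ is an equilibrium with bids $\bbb^*$, and $u_i(\bbx_i^*)=w_i$.
\end{observation}

\section{Lazy Proportional Response Dynamics in Exchange markets}\label{sec:lower}

Fix $\alpha\in(0,1]$. In round $t$, agent $i$ holds $e_i^t/\alpha$ units of money and spends $e_i^t=\sum_jb_{ij}^t$. Starting from positive bids $\bbb^0$, lazy PR~\cite{BDR21,CCT25} is
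\begin{equation}\label{eq:pr}
\begin{gathered}
p_j^t=\sum_ib_{ij}^t,\qquad x_{ij}^t=\frac{b_{ij}^t}{p_j^t},\qquad e_i^{t+1}=(1-\alpha)e_i^t+\alpha p_i^t,\\
b_{ij}^{t+1}=e_i^{t+1}\frac{x_{ij}^t\nabla_ju_i(\bbx_i^t)}{\sum_{j'}x_{ij'}^t\nabla_{j'}u_i(\bbx_i^t)}.
\end{gathered}
\end{equation}
Scaling all the money by one factor does not change the allocations. In a balanced market the dynamics rescales the rows and columns of $\bbb^*$, as in matrix scaling.

\begin{lemma}\label{lem:scaling}
Define stochastic matrices by $P_{ij}=b^*_{ij}/w_i$ and $Q_{ij}=b^*_{ji}/w_i$. Given positive vectors $C^0$ and $E^0$, let
\begin{equation}\label{eq:scaling}
R_i^t=\frac{E_i^t}{\sum_jP_{ij}/C_j^t},\qquad
C_i^{t+1}=(QR^t)_i^{\rho},\qquad
E_i^{t+1}=(1-\alpha)E_i^t+\alpha\frac{(QR^t)_i}{C_i^t}.
\end{equation}
Then the bids $b_{ij}^t=b^*_{ij}R_i^t/C_j^t$ satisfy \eqref{eq:pr}, and
\begin{equation}\label{eq:utility}
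u_i(\bbx_i^t)=w_i\sum_jP_{ij}\,(R_i^t)^\rho/C_j^{t+1}.
\end{equation}
\end{lemma}
\begin{proof}
These bids have $e_i^t=w_iE_i^t$ and $p_j^t=w_j(QR^t)_j/C_j^t$, which gives the update of $e_i$. They also have $x_{ij}^t/x^*_{ij}=R_i^t/(QR^t)_j$. So the $j$-th term of $u_i(\bbx_i^t)$ is $b^*_{ij}(R_i^t)^\rho/C_j^{t+1}$, and both $x_{ij}^t\nabla_ju_i(\bbx_i^t)$ and $b_{ij}^{t+1}$ are proportional to it.
\end{proof}

\subsection{Lower Bound Results}

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1]$ there is a $c>0$ such that the following holds for all large $n$. There are a balanced market $(\bbb^*,1)$ with $n$ agents, a number $0<\epsilon\le2^{-cn}$ and an integer $T\ge2^{cn+1}$, where $\epsilon$ and each $b^*_{ij}$ are rationals with $\calO(n^3)$ bits. Start lazy PR from $\bbb^*$ with the bids of agent $1$ multiplied by $1+\epsilon$. Then:
\begin{enumerate}[(a)]
\item if $t\le T/2$, then $|\log(b^t_{ij}/b^*_{ij})|\le2^{-cn}$ for all $i$ and $j$;
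\item if $T-2^{cn}\le t<T$, then at least $n/3$ agents have $u_i(\bbx_i^t)\le2^{-cn}u_i(\one_i)$.
\end{enumerate}
The same holds in the market $(\bbb^*,\rho)$ for some rational $\rho=1-2^{-\Theta(n^2)}$.
\end{theorem}

The set of agents in (b) depends on $t$.

\begin{corollary}\label{cor:best}
In both markets there are positive initial bids of polynomial bit length such that, in each of the first $2^{cn}$ rounds, at least $n/3$ agents have $u_i(\bbx_i^t)\le2^{-cn}u_i(\one_i)$.
\end{corollary}

Section~\ref{sec:proof-main} derives both statements from Lemma~\ref{lem:circuit}, which is proved in Sections~\ref{sec:proof-circuit}--\ref{sec:proof-source}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first describe the limit in which every agent is infinitely poorer than her predecessors.

\begin{definition}[Circuit]
A circuit is the recursion \eqref{eq:scaling} with $\rho=1$ and with $P,Q$ replaced by lower triangular stochastic matrices $\bar P,\bar Q$, in which each agent $i\ge1$ has one of two types.
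\begin{itemize}
\item A \textbf{relay} has a supplier $j<i$ and a customer $k<i$, and $\bar P_{ij}=\bar Q_{ik}=1$.
\item A \textbf{resonator} has a small parameter $\theta>0$ and weights $\kappa_j\ge0$ for $0<j<i$, with $\sum_j\kappa_j\le1$. Its entries are $\bar P_{ii}=\bar Q_{ii}=1-\theta$, $\bar P_{i0}=\theta$, $\bar Q_{ij}=\theta\kappa_j$ and $\bar Q_{i0}=\theta(1-\sum_j\kappa_j)$. Its input is $f=\sum_j\kappa_j(R_j-1)$ and its output is $g=R_i-1$.
\end{itemize}
\end{definition}

Agent $0$ starts with $C_0=E_0=1$, so in a circuit she has $R_0=C_0=E_0=1$ forever.

\paragraph{Resonators} Drop the index $i$, and let $\mu=1-\theta$ and $D^t=(1+f^t)/C^t-R^t$. Then \eqref{eq:scaling} reads
\[
R^t=\frac{E^tC^t}{\mu+\theta C^t},\qquad C^{t+1}=C^t(E^t+\theta D^t),\qquad E^{t+1}=E^t+\alpha\theta D^t.
\]
Let $h=\sqrt{2\alpha\theta}$, and define the \emph{state} $\bbs=(y,\xi)$ by $C=\ee^y$ and $E=1+h\xi$. Both
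\[
(\bbs^{t+1}-\bbs^t)/h=\big(h^{-1}\log(1+h\xi+\theta D),\;D/2\big)
\]
and $g$ are analytic in $(y,\xi,f,h)$ near the origin, and both vanish when $y=\xi=f=0$. At $h=0$ they equal $(\xi,\frac12f\ee^{-y}-\sinh y)$ and $\ee^y-1$. Separating the linear terms gives
\begin{equation}\label{eq:resonator}
\begin{gathered}
\bbs^{t+1}=M\bbs^t+\begin{pmatrix}\theta\\ h/2\end{pmatrix}f^t+hN(\bbs^t,f^t),\qquad g=\mu y+h\xi+\Gamma(\bbs),\\
\text{where }M=\begin{pmatrix}\mu^2&\mu h\\-(1+\mu)h/2&1-\alpha\theta\end{pmatrix}.
\end{gathered}
\end{equation}
Here $N$ and $\Gamma$ have no constant or linear terms, and their third derivatives are bounded uniformly in $h$. Their quadratic parts $N_2$ and $\Gamma_2$ differ from $(0,-fy/2)$ and $y^2/2$ by quadratic forms with coefficients $\calO(h)$.

We have $(M-I)/h=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)+\calO(h)$ and $\det M=\mu^2+\alpha\theta\mu=1-(2-\alpha)\theta+\calO(\theta^2)$. So for small $h$ the matrix $M$ has a uniformly well-conditioned eigenbasis, and its eigenvalues are $\lambda$ and $\bar\lambda$, where
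\[
\lambda=(1-\gamma)\ee^{\ii\omega},\qquad\omega=h+\calO(h^2),\qquad\gamma=\Theta(\omega^2).
\]
We call $\omega$ the \emph{frequency} of the resonator. By continuity, every small frequency is attained by some $\theta$. We measure states in a norm $|\cdot|$, uniformly equivalent to the Euclidean norm, in which $M$ has norm $1-\gamma$.

\begin{observation}\label{obs:contraction}
Let $\omega$ be small and $|f^t|\le\omega^3$. Then the step $\bbs^t\mapsto\bbs^{t+1}$ maps the ball $|\bbs|\le\omega$ into itself, and contracts distances in it by the factor $1-\gamma/2$.
\end{observation}

Indeed, on this ball $\partial_\bbs N=\calO(|f|+\omega|\bbs|+|\bbs|^2)=\calO(\omega^2)$, so $hN$ has Lipschitz constant $\calO(\omega^3)$. Also, the image of $0$ has norm $\calO(\omega|f^t|)=\calO(\omega^4)$.

We say that a resonator is \emph{in range} if $|f^t|\le\omega^3$ and $|\bbs^t|\le\omega/2$. The following is our key lemma.

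\begin{lemma}\label{lem:circuit}
There is a $c_0>0$ such that for all large $n$ there are a circuit with $n$ agents, a power of two $\epsilon\in[2^{-\calO(n)},2^{-c_0n}]$ and an integer $T\in[2^{c_0n+1},2^{\calO(n)}]$ with the following properties. On the trajectory from $C^0=\one$ and $E^0=\one+\epsilon\one_1$:
\begin{enumerate}[(i)]
\item for $t\le T$, all of $|\log R_i^t|$, $|\log C_i^t|$ and $|\log E_i^t|$ are $\calO(n)$, and every resonator is in range and has frequency at least $1/T$;
\item for $t\le T/2$, these logarithms are at most $2^{-c_0n}$ in absolute value;
\item for $T-2^{c_0n}\le t<T$, at least $n/3$ agents have $\sum_j\bar P_{ij}R_i^t/C_j^{t+1}\le2^{-c_0n}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:best}]
We build a market that is close to this circuit, and show that their trajectories stay close for all $T$ rounds.

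\emph{The market.} Let $\delta=2^{-c_1n^2}$, where $c_1$ is a large integer. The hidden constants in the estimates below do not depend on $c_1$. Choose lower triangular stochastic matrices $\tilde P,\tilde Q$ within $\calO(n\delta)$ of $\bar P,\bar Q$, with equal diagonals, whose entries on and below the diagonal are positive multiples of $\delta$. To do so, round up the entries of each row $i\ge1$ and subtract the excess from its largest off-diagonal entry, which is at least $2^{-\calO(n)}$. For $j\le i$ let
\[
\tilde b_{ij}=\delta^i\tilde P_{ij},\qquad\tilde b_{ji}=\delta^i\tilde Q_{ij}.
\]
For each $i\ge1$, add $\sum_{k>i}\tilde b_{ki}$ to the entry $(i,0)$ and $\sum_{k>i}\tilde b_{ik}$ to the entry $(0,i)$. Call the result $\bbb^*$. Its $i$-th row and column have equal sums for every $i\ge1$, and therefore also for $i=0$. These sums are $w_i=\delta^i(1+\calO(\delta))$, so $P,Q$ are entrywise within $\calO(n\delta)$ of $\bar P,\bar Q$. Every $b^*_{ij}$ is a positive multiple of $\delta^n$ and is at most $1$, so it has $\calO(c_1n^3)$ bits. Let $\rho$ be $1$ or $1-\delta$.

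\emph{Stability.} We use the coordinates $(\log C_i,\log E_i)_i$ and the maximum norm. One step of the circuit is $3$-Lipschitz, since the logarithm of a weighted average is $1$-Lipschitz in the logarithms of its terms. Where all coordinates are $\calO(n)$, one step of the market differs from one step of the circuit by at most $\delta'=2^{\calO(n)}\delta$.

Run both from the initial point of Lemma~\ref{lem:circuit}. We show by induction on $t\le T$ that they differ by at most $2^{-n^2}$. Suppose this holds before round $t$, and let $\Delta_i$ be the largest difference in agent $i$'s coordinates up to and including round $t$. In the market, these coordinates follow agent $i$'s circuit update, \emph{fed with the circuit values of the earlier agents}, up to an error of $\delta'+3\max_{j<i}\Delta_j$ per round. This update magnifies each error by at most $\calO(T)$ over the whole run, as follows.
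\begin{itemize}
\item For agent $0$, it is the linear map $(\log C,\log E)\mapsto(\log C+\log E,\log E)$.
\item For a relay with customer $k$, it is $(C,E)\mapsto(R_k,(1-\alpha)E+\alpha R_k/C)$, which is nonexpansive in our coordinates.
\item For a resonator, both states lie in the ball of Observation~\ref{obs:contraction} before round $t$, by (i) and the induction hypothesis. So the update is nonexpansive in the state, and changing coordinates costs a factor $\calO(1/\omega)=\calO(T)$.
\end{itemize}
Hence $\Delta_i\le\calO(T^2)(\delta'+\max_{j<i}\Delta_j)$. As $T=2^{\calO(n)}$, we get $\max_i\Delta_i\le2^{\calO(n^2)}\delta$. This is at most $2^{-n^2}$ for large $c_1$, which completes the induction.

\emph{Conclusion.} By Lemma~\ref{lem:scaling}, the initial bids are those in the theorem, and (ii) gives (a). For an agent in (iii), equation \eqref{eq:utility} gives $u_i(\bbx_i^t)/w_i\le2\cdot2^{-c_0n}+2^{\calO(n)}\delta$. Also $u_i(\one_i)=w_iP_{ii}^{1-\rho}\ge w_i(\delta/2)^\delta\ge w_i/2$. This proves the theorem with $c=c_0/2$.

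For the corollary, start the market from the circuit's values of $C$ and $E$ in round $T-\lfloor2^{c_0n}\rfloor$, rounded to multiples of $\delta$. This is one more error of size $2^{\calO(n)}\delta$, so the same induction applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{sec:proof-circuit}

For the rest of Section~\ref{sec:lower} we shift time, so that the perturbation occurs in round $-T$ and the last round is $0$. Before round $-T$, all of $R,C,E$ equal $1$.

A \emph{signal} is a bounded sequence indexed by $t\le0$, with the supremum norm $\|\cdot\|$. Error terms for signals refer to this norm. For $|z|\ge1$, a \emph{$z$-tone} is a signal $\re(\phi z^t)$ with $|\phi|=1$. For $|\lambda|<1$ let $(S_\lambda f)^t=\sum_{s\ge0}\lambda^sf^{t-1-s}$. These operators commute, and
\begin{equation}\label{eq:resolvent}
\|S_\lambda\|=\frac1{1-|\lambda|},\qquad S_\lambda z^t=\frac{z^t}{z-\lambda},\qquad S_\lambda S_{\lambda'}=\frac{S_\lambda-S_{\lambda'}}{\lambda-\lambda'}.
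\end{equation}

Let a resonator of frequency $\omega$ have an input with $\|f\|\le\omega^3$. By Observation~\ref{obs:contraction}, exactly one trajectory stays in the ball $|\bbs|\le\omega$ for all $t\le0$, and it has $\|\bbs\|=\calO(\|f\|/\omega)$. Delaying $f$ delays this trajectory. If $f$ vanishes before round $-T$, this is the trajectory that starts from the state $0$ in that round.

\begin{lemma}\label{lem:response}
For $\|f\|\le\omega^3$, the output is $g=Hf+B(f,f)+\calO(\|f\|^3/\omega^4)$, where:
\begin{enumerate}[(a)]
\item $H=aS_\lambda+\bar aS_{\bar\lambda}$ with $a=\frac{\omega}{4\ii}(1+\calO(\omega))$. We write $H(z)=\frac a{z-\lambda}+\frac{\bar a}{z-\bar\lambda}$.
\item $B$ is a real symmetric bilinear map that commutes with delays, and $\|B\|=\calO(\omega^{-2})$.
\item If $z=\ee^{\nu+\ii\omega}$ with $0\le\nu\le\omega^2$, then $|H(z)|=\Theta(1/\omega)$ and $B(z^t,z^t)=\big(\frac12H(z)^2+\calO(1/\omega)\big)z^{2t}$.
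\end{enumerate}
In particular, $\|H\|=\calO(1/\omega)$ and $g=Hf+\calO(\|f\|^2/\omega^2)$.
\end{lemma}
\begin{proof}
Let $r=\|f\|/\omega\le\omega^2$. The operator $(\calS\mathbf v)^t=h\sum_{s\ge0}M^s\mathbf v^{t-1-s}$ has norm $\calO(1/\omega)$. By \eqref{eq:resonator}, $\bbs=\bbs_1+\calS N(\bbs,f)$, where $\bbs_1=\calO(r)$ is the bounded solution of the linear part. The form of $N_2$ gives $N(\bbs,f)=\calO(\omega r^2)$, so $\bbs-\bbs_1=\calO(r^2)$. Substituting this back gives $\bbs=\bbs_1+\calS N_2(\bbs_1,f)+\calO(r^3/\omega)$. Thus the expansion holds with
\[
Hf=(\mu,h)\cdot\bbs_1,\qquad B(f,f)=\Gamma_2(\bbs_1)+(\mu,h)\cdot\calS N_2(\bbs_1,f).
\]
The spectral projector of $M$ for $\lambda$ is bounded, and its upper right entry is $\frac1{2\ii}+\calO(h)$. This gives (a). Both terms of $B(f,f)$ are $\calO(r^2)$, which gives (b).

For (c), we have $|z-\lambda|=\Theta(\omega^2)$ and $|z-\bar\lambda|=\Theta(\omega)$, so $|H(z)|=\Theta(1/\omega)$. The input $z^t$ gives $\bbs_1=(\hat y,\hat\xi)z^t$, with $\hat y,\hat\xi=\calO(1/\omega)$ and $\hat y=H(z)+\calO(1)$. So $\Gamma_2$ contributes $\frac12H(z)^2+\calO(1/\omega)$. The coefficient of $z^{2t}$ in $N_2$ is $\calO(1/\omega)$. The operator $\calS$ multiplies it by $h(z^2I-M)^{-1}$, which is $\calO(1)$ because $z^2$ is at distance $\Omega(\omega)$ from both eigenvalues.
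\end{proof}

The next two lemmas supply the main components. They involve constants $J$, $\eta$ and $\bar\omega$. Call $z=\ee^{\nu+\ii\omega}$ \emph{admissible} if $0<\omega\le\bar\omega$ and $0\le\nu\le\eta\omega^2$. With $H$ taken from the resonator of frequency $\omega$, let
\[
m=2J+1,\qquad\sigma(z)=\omega^{J+1}|H(z)|^{-m}.
\]
For fixed $J$ we have $\sigma(z)=\Theta(\omega^{3J+2})$.

\begin{lemma}[Frequency doubler]\label{lem:doubler}
There are an integer $J\ge4$ and $\eta,\bar\omega\in(0,1)$, depending only on $\alpha$, such that for each admissible $z=\ee^{\nu+\ii\omega}$ there is a chain of $2m$ resonators, of frequencies $\omega$ and $2\omega$, with the following behavior. On an input $\sigma(z)v$ with $\|v\|\le2$, all its resonators are in range and have $\|\bbs\|\le\omega^2\|v\|$. Write its output as $\sigma(z^2)v'$.
\begin{enumerate}[(a)]
\item If $v$ is within $\omega^{J-1}$ of a $z$-tone, then $v'$ is within $(2\omega)^{J-1}$ of a $z^2$-tone.
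\item If $\|v\|\le\omega$, then $\|v'\|\le\|v\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Source]\label{lem:source}
Fix these constants. For every small $\omega$ there are a circuit of $\calO(\log(1/\omega))$ resonators of frequency $\omega$, a power of two $\epsilon=\omega^{\Theta(1)}$, and an admissible $z_0=\ee^{\nu_0+\ii\omega_0}$ with $\nu_0=\Theta(\omega^2)$ and $\omega_0=\omega+\calO(\omega^3)$, such that the following holds. Let $T=\lceil J\log(1/\omega)/\nu_0\rceil$, and set $E_1=1+\epsilon$ in round $-T$. Then all resonators are in range and have $\|\bbs\|\le\omega^2$. The last output, multiplied by a suitable weight in $(0,1]$, equals $\sigma(z_0)v_0$, where $v_0$ is within $\omega_0^{J-1}$ of a $z_0$-tone.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Fix a large integer $\ell$ and let $\omega_*=2\pi/\ell<\bar\omega/2$. The integer $L$ will be a small constant times $n$.

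\emph{Step 1: raising the frequency.} Take the source with $\omega=2^{-L}\omega_*$, so that $T=\Theta(L4^L)$ and $\epsilon=2^{-\Theta(L)}$. Let $z_k=z_0^{2^k}=\ee^{\nu_k+\ii\omega_k}$ for $k\le L$. These numbers are admissible, and
\[
\omega_L=\omega_*+\calO(4^{-L}),\qquad\nu_L\le\omega_L^22^{-L}.
\]
Attach the doublers for $z_0,\dots,z_{L-1}$ in series, and write their outputs as $\sigma(z_k)v_k$ for $k=1,\dots,L$. By Lemma~\ref{lem:doubler}(a), each $v_k$ is within $\omega_k^{J-1}$ of a $z_k$-tone. The last resonator has $R=X$, where $X=1+\sigma v_L$ and $\sigma=\sigma(z_L)$. Note that $\sigma$ is bounded below by a positive constant.

\emph{Step 2: taking powers.} For a positive signal $Y$, let
\[
\calE[Y]^t=\sum_{s\ge0}\alpha(1-\alpha)^s\,Y^{t-1-s}/Y^{t-2-s}.
\]
By \eqref{eq:scaling}, a relay $i$ with supplier $j$ and customer $k$ has
\begin{equation}\label{eq:relay}
C_i^t=R_k^{t-1},\qquad E_i=\calE[R_k],\qquad R_i^t=E_i^tC_j^t.
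\end{equation}
Suppose that two existing agents have $R=Y$ and $R=Y'$. Add a relay with supplier $0$ whose customer is the first agent. Then add a relay whose supplier is this relay and whose customer is the second agent. The latter relay has $R^t=Y^{t-1}\calE[Y']^t$. When the second agent is agent $0$, this is a delay of $Y$ by one round.

With such pairs we build, for $k\le L+\ell$, the delayed signals $X_k^t=X^{t-k}$, and the signals $Y_0=1$ and $Y_k^t=Y_{k-1}^{t-1}\calE[X_k]^t$. Let $Z=\calE[X]$. By induction,
\[
Y_k^t=(Z^{t-k})^k.
\]
For each $k\in\{L+1,\dots,L+\ell\}$, add a relay $j_k$ with supplier $0$ whose customer has $R=Y_k$.

So far there are $\calO(L)$ agents. Choose $L=\Theta(n)$ so that they number at most $n/10$. Divide the remaining agents as evenly as possible into $\ell$ groups, indexed by the same values of $k$. An agent $i$ in group $k$ is a relay with supplier $j_k$ and customer $0$. By \eqref{eq:relay},
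\begin{equation}\label{eq:victim}
\sum_j\bar P_{ij}\frac{R_i^t}{C_j^{t+1}}=\frac{Y_k^{t-1}}{Y_k^t}=\exp(-k\,d^{t-k}),\qquad\text{where }d^t=\log\frac{Z^t}{Z^{t-1}}.
\end{equation}

\emph{Step 3: property (iii).} Expanding in $\sigma$ gives $d=\sigma\mathcal Lv_L+\calO(\sigma^2)$. Here $\mathcal L$ is a linear operator of norm at most $4$, which multiplies $z^t$ by $\alpha(1-1/z)^2/(z-1+\alpha)$. At $z_L$ this multiplier has modulus $\omega_*^2(1+\calO(\omega_*))$. For $-2^{L+1}\le t\le0$ we have $|z_L|^t=1-\calO(\omega_*^2)$. Since $J\ge4$, there is a phase $\varphi$ such that for these $t$,
\[
d^t=\sigma\omega_*^2\big(\cos(\omega_Lt+\varphi)+\calO(\omega_*)\big).
\]
The hidden constant here does not depend on $\ell$, so the error term is at most $1/10$ for large $\ell$. The cosine is at least $1/5$ on an arc that covers more than $43\%$ of the circle. As $L\to\infty$, any $\ell$ consecutive phases are within $o(1)$ of $\ell$ equally spaced points. So among any $\ell$ consecutive rounds in this interval, at least $0.4\ell$ have $d^t\ge\sigma\omega_*^2/10$.

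Hence for each $t$ with $-2^L\le t<0$, the quantity \eqref{eq:victim} is $2^{-\Omega(n)}$ in at least $0.4\ell$ groups. These groups contain at least $0.4\ell(0.9n/\ell-1)\ge n/3$ agents.

\emph{Step 4: properties (i) and (ii).} The resonators are in range by Lemmas~\ref{lem:doubler} and~\ref{lem:source}, and their frequencies are at least $\omega\ge1/T$. By Step 2, the logarithms of a relay's variables in round $t$ are $\calO(L\sup_{s\le t}|\log X^s|)$. This proves (i).

For $t\le-T/2$ we have $|v_0^t|\le|z_0|^{-T/2}+\omega_0^{J-1}=\calO(\omega^2)$. Apply Lemma~\ref{lem:doubler}(b) repeatedly to the signals delayed by $\lceil T/2\rceil$ rounds. It shows that in the rounds $t\le-T/2$, every $v_k$ and every resonator state is $\calO(4^{-L})$. So all the logarithms are $\calO(L4^{-L})$ in these rounds. The lemma follows for a small enough $c_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:doubler}}\label{sec:proof-doubler}

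A doubler magnifies the error in its input, and we use $\Theta(n)$ doublers in series. The point of the proof is that the magnification does not depend on $J$, whereas the permitted error grows by $2^{J-1}$ at each doubling. In this section $J\ge4$ is not yet fixed. Constants in $\calO(\cdot)$ are independent of $J$ and $m$, and those in $\calO_m(\cdot)$ may depend on them. We take $\eta$ and $\bar\omega$ small in terms of $m$.

A \emph{bank} for $z=\ee^{\nu+\ii\omega}$ is a chain of $m$ resonators of frequency $\omega$, in which the output of each is the input of the next. Let $q=|H(z)|=\Theta(1/\omega)$ and $F=(H/q)^m$.

\begin{claim}\label{clm:bank}
On an input $q^{-m}v$ with $\|v\|\le\omega^3$, the resonators of the bank are in range, their states are $\calO(\|v\|)$, and the output is
\[
Fv+\calB(v,v)+\calO_m(\|v\|^3/\omega).
\]
Here $\|F\|\le3$, and $\calB$ is a real symmetric bilinear map that commutes with delays. Moreover, $\|\calB\|=\calO(1)$, and $\calB(z^t,z^t)=\beta z^{2t}$ with $|\beta|\ge1/3$.
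\end{claim}
\begin{proof}
We first show that $\|H^j\|\le3q^j$ for $j\le m$. We have $|z-\lambda|=(1+\calO(\eta))\gamma$ and $q=|a|/|z-\lambda|+\calO(1)$. So $\|aS_\lambda\|=(1+\calO(\eta+\omega))q$. By \eqref{eq:resolvent}, $\|a\bar aS_\lambda S_{\bar\lambda}\|=\calO(q)$. Thus in the expansion of $(aS_\lambda+\bar aS_{\bar\lambda})^j$, the mixed terms have total norm $\calO_m(q^{j-1})$, and each of the two pure terms has norm at most $1.1q^j$. The bound follows.

Let $f_0=q^{-m}v$, let $f_j$ be the $j$-th output, and let $r_j=q^{j-m}\|v\|$. We prove by induction that
\[
f_j=H^jf_0+\sum_{k=1}^jH^{j-k}B(H^{k-1}f_0,H^{k-1}f_0)+\calO_m(r_j^3/\omega).
\]
The first term has norm at most $3r_j$, and the $k$-th summand has norm $\calO(q^{k-j}r_j^2)$. So the formula implies $\|f_j\|\le4r_j$, which is at most $\omega^3$ for $j<m$. Lemma~\ref{lem:response} therefore applies to the next resonator, whose state is $\calO(r_{j+1})$. Substituting the formula into that lemma gives the formula for $j+1$, with error $\calO_m(r_j^3/\omega^4)=\calO_m(r_{j+1}^3/\omega)$.

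Let $\calB(v,v)$ be the sum for $j=m$. Then $\|\calB\|=\calO(\sum_{k\le m}q^{k-m})=\calO(1)$. The summands with $k<m$ contribute $\calO(\omega)$ to $\beta$. By Lemma~\ref{lem:response}(c), the last one contributes a number of modulus $\frac12+\calO(\omega)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubler}]
The doubler is a bank for $z$ followed by a bank for $z^2$. We write $H',q',F'$ for the second bank, and let $A=\omega^{J+1}$ and $\sigma'=\sigma(z^2)$. The input is $q^{-m}Av$, so by Claim~\ref{clm:bank} the first bank outputs
\[
g=AFv+A^2\calB(v,v)+\calO_m(A^3\|v\|/\omega).
\]
Feed $g$ to the second bank with the weight $\kappa=2\sigma'/(|\beta|A^2q'^m)$. Since $\sigma'/A^2=\calO_m(\omega^J)$, we have $\kappa\le1$. Claim~\ref{clm:bank} applies to the signal $\kappa q'^mg=\calO(\sigma'\|v\|/A)$, so all the states are $\calO(A\|v\|)$, and hence at most $\omega^2\|v\|$. The nonlinear terms of the second bank are $\calO_m(\sigma'^2\|v\|/A^2)$. Dividing its output by $\sigma'$ gives
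\[
v'=\frac2{|\beta|}\left(\frac{F'Fv}{A}+F'\calB(v,v)\right)+\calO_m(\omega^J\|v\|).
\]
The eigenvalues of the two banks are at distance $\Omega(\omega)$ from each other, so \eqref{eq:resolvent} gives $\|H'H\|=\calO(1/\omega)$. Hence $\|F'F\|=\calO_m(\omega^m)=\calO_m(A\omega^J)$, and
\begin{equation}\label{eq:square}
v'=\calD(v,v)+\calO_m(\omega^J\|v\|),\qquad\text{where }\calD=\frac2{|\beta|}F'\calB.
\end{equation}
By Claim~\ref{clm:bank}, $\|\calD\|\le\Lambda$ for a constant $\Lambda$ that is \emph{independent of $J$}. Part (b) is immediate from \eqref{eq:square}.

For (a), let $\tau=\re(\phi z^t)$ be the given tone. As $\calB$ commutes with delays, $\calB(z^t,\bar z^t)=\beta_0|z|^{2t}$ for some $\beta_0=\calO(1)$. Therefore
\[
\calB(\tau,\tau)=\tfrac12\re(\beta\phi^2z^{2t})+\tfrac12\beta_0|z|^{2t}.
\]
The operator $F'$ multiplies $z^{2t}$ by a number of modulus $1$. It multiplies $|z|^{2t}$ by $\calO_m(\omega^m)$, because $H'(\zeta)=\calO(1)$ for real $\zeta$. So $\calD(\tau,\tau)=\tau'+\calO_m(\omega^m)$ for a $z^2$-tone $\tau'$. Since $\calD(v,v)-\calD(\tau,\tau)=\calD(v-\tau,v+\tau)$, we get
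\[
\|v'-\tau'\|\le3\Lambda\omega^{J-1}+\calO_m(\omega^J)\le(3\Lambda+1)\omega^{J-1}.
\]
Choose $J\ge4$ with $2^{J-1}\ge3\Lambda+1$, and then choose $\eta$ and $\bar\omega$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:source}}\label{sec:proof-source}

A loop of four resonators with gain slightly above $1$ would produce a growing tone. A circuit has no loops, so we unroll one.

\begin{proof}[Proof of Lemma~\ref{lem:source}]
\emph{The loop.} Let $r=\gamma+\eta\omega^2/2$, $\kappa=r/|a|=\Theta(\omega)$ and $W=(\kappa H)^4$. By Lemma~\ref{lem:response}(a),
\[
W(\lambda+r\chi)=\chi^{-4}+\calO(\omega)\qquad\text{for }1/2\le|\chi|\le2.
\]
By Rouch\'e's theorem, the equation $W(\zeta)=1$ has simple roots $\zeta_k=\lambda+r(\ii^k+\calO(\omega))$ for $k=0,1,2,3$. Cauchy's estimate gives $|W'(\zeta_k)|=\Theta(1/r)$. As $W$ is a real rational function of degree $8$, these roots and their conjugates are all the roots. We have
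\[
\zeta_k\ee^{-\ii\omega}=1-\gamma+r\ii^k+\calO(\omega^3).
\]
So $\zeta_1,\zeta_2,\zeta_3$ lie inside the unit circle. The root $z_0=\zeta_0$ has $\nu_0=\eta\omega^2/2+\calO(\omega^3)$ and $\omega_0=\omega+\calO(\omega^3)$, so it is admissible.

\emph{The perturbation.} Agent $1$ is a resonator with zero input. Her state in round $-T$ is $(0,\epsilon/h)$. For $\epsilon\le\omega^4$, it remains $\calO(\epsilon/\omega)$ by Observation~\ref{obs:contraction}. As in the proof of Lemma~\ref{lem:response}, her output is then $g+\calO(\epsilon^2/\omega^2)$, where $g$ is the output of the linear part of \eqref{eq:resonator}. That is, $g$ vanishes before round $-T$, and $g^{s-T}=a_1\lambda^s+\bar a_1\bar\lambda^s$ for $s\ge0$, with $|a_1|=\Theta(\epsilon/\omega)$.

Let $G=\sum_{j\ge0}W^jg$. Only finitely many terms are nonzero, since each application of $H$ delays the first nonzero entry. The generating function of $G$ is
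\[
\sum_{s\ge0}G^{s-T}\zeta^{-s-1}=\frac1{1-W(\zeta)}\left(\frac{a_1}{\zeta-\lambda}+\frac{\bar a_1}{\zeta-\bar\lambda}\right),
\]
where the sequences are continued past round $0$ by the same formulas. This function vanishes at infinity. Its only poles are the eight roots above, and its residues there have modulus $\Theta(|a_1|)$. Hence $G^{s-T}=\re(a_2z_0^s)+\calO(|a_2|)$ for some $a_2$ with $|a_2|=\Theta(\epsilon/\omega)$. This also holds for $s<0$, where $G$ vanishes. Since $|z_0|^T=\Theta(\omega^{-J})$, there is a $z_0$-tone $\tau$ with
\begin{equation}\label{eq:growth}
G=A_0\big(\tau+\calO(\omega^J)\big),\qquad A_0=\Theta(\epsilon\omega^{-J-1}).
\end{equation}

\emph{Unrolling.} The convolution kernel of $\kappa H$ is bounded by $2r$ and involves only earlier rounds. So on signals that vanish before round $-T$, the operator $(\kappa H)^j$ has norm at most $(2r)^j\binom Tj\le(2rT)^j/j!$. As $rT=\calO(\log(1/\omega))$, there is a $K=\calO(\log(1/\omega))$ such that $\sum_{j>K}\|W^jg\|\le\|g\|=\calO(A_0\omega^J)$. Thus \eqref{eq:growth} also holds for $\sum_{j\le K}W^jg$.

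After agent $1$, place a chain of $4K$ resonators, each of which takes the previous output with weight $\kappa$. Let $f$ be the average of the outputs of agents $1,5,\dots,4K+1$. Its linear part is $\frac1{K+1}\sum_{j\le K}W^jg$. By Lemma~\ref{lem:response}, each resonator in the chain multiplies norms and earlier errors by $\calO(1)$, and adds an error quadratic in the norm of the previous output. So all the inputs and states are at most $\epsilon\omega^{-\calO(1)}$, and the total nonlinear error is at most $\epsilon^2\omega^{-\calO(1)}$. These exponents do not depend on $\epsilon$.

Take $\epsilon=\Theta(\omega^{J_1})$ to be a power of two, for a large constant $J_1$. Then these resonators are in range, their states are at most $\omega^2$, and
\[
f=A_1\big(\tau+\calO(\omega^J)\big),\qquad\omega^{J_1}\le A_1\le\sigma(z_0).
\]

\emph{Amplification.} Pass $f$ through a further chain of resonators of frequency $\omega$, joined with weight $1$. As long as the input amplitude is at most $\sigma(z_0)$, each of them multiplies the amplitude of the tone by $|H(z_0)|=1/\kappa=\Theta(1/\omega)$. By Lemma~\ref{lem:response}, it multiplies the relative error by $\calO(1)$ and adds $\calO(\sigma(z_0)/\omega)=\calO(\omega^J)$ to it. Stop when the amplitude first exceeds $\sigma(z_0)$, which takes a bounded number of steps. These resonators are in range, with states $\calO(\sigma(z_0)/\omega)\le\omega^2$. A final weight scales the amplitude to exactly $\sigma(z_0)$, and the relative error is $\calO(\omega^J)\le\omega_0^{J-1}$.
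\end{proof}

\section{Upper Bounds for Linear Utilities}\label{sec:upper}

Theorem~\ref{thm:main} concerns individual rounds and very poor agents. For linear utilities, neither feature can be removed. Let $u_i(\bbx_i)=\sum_jw_{ij}x_{ij}$ with all $w_{ij}>0$, and let $(\bbx^*,\bbp^*)$ be an equilibrium. Normalize so that $\sum_ie_i^0=\sum_jp_j^*=1$, and let $V=\frac1\alpha\log(1/\min_{ij}b_{ij}^0)$.

\begin{theorem}\label{thm:upper}
From any positive initial bids, lazy PR satisfies the following for every agent $i$.
\begin{enumerate}[(a)]
\item For any $T\ge1$, let $\bar\bbx$ be the arithmetic mean of the first $T$ allocations, and $\bar\bbp$ the coordinatewise geometric mean of the first $T$ price vectors. Then $u_i(\bar\bbx_i)$ is at least $\ee^{-V/T}$ times her optimal utility at the prices $\bar\bbp$.
\item For $0<\varepsilon<1$, at most $2V/(\varepsilon^2p_i^*)$ rounds have $u_i(\bbx_i^t)\le(1-\varepsilon)u_i(\bbx_i^*)$.
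\end{enumerate}
\end{theorem}
\begin{proof}
Write $u_i^t=u_i(\bbx_i^t)$ and $u_i^*=u_i(\bbx_i^*)$. We use the individual terms of the potential function of~\cite{BDR21}:
\[
\Phi_{ij}^t=-\log b_{ij}^t-\tfrac{1-\alpha}\alpha\log e_i^t.
\]
The total spending is $1$ in every round, so $\Phi_{ij}^t\ge0$. Also $\Phi_{ij}^0\le V$. We have $b_{ij}^{t+1}=b_{ij}^tw_{ij}e_i^{t+1}/(p_j^tu_i^t)$ and $e_i^{t+1}\ge(e_i^t)^{1-\alpha}(p_i^t)^\alpha$. Therefore
\begin{equation}\label{eq:telescope}
\sum_{t<T}\log\frac{w_{ij}p_i^t}{p_j^tu_i^t}\le\Phi_{ij}^0-\Phi_{ij}^T\le V.
\end{equation}
By the AM-GM inequality, $u_i(\bar\bbx_i)\ge\ee^{-V/T}\max_jw_{ij}\bar p_i/\bar p_j$, which is (a).

At equilibrium, $w_{ij}\le u_i^*p_j^*/p_i^*$, with equality if $b^*_{ij}>0$. Average \eqref{eq:telescope} with the weights $b^*_{ij}$. The price terms cancel, because the row and column sums of $\bbb^*$ both equal $\bbp^*$. This leaves $\sum_{t<T}\sum_ip_i^*\log(u_i^*/u_i^t)\le V$. Moreover, $\sum_ip_i^*u_i^t/u_i^*\le\sum_{ij}p_j^*x_{ij}^t=1$. So for $\psi(r)=r-1-\log r\ge0$,
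\[
\sum_{t<T}\sum_ip_i^*\,\psi(u_i^t/u_i^*)\le V.
\]
Part (b) follows, since $\psi(r)\ge\varepsilon^2/2$ for $r\le1-\varepsilon$.
\end{proof}

In the linear market of Theorem~\ref{thm:main}, $V=\calO(n^3)$ and $u_i(\one_i)=u_i(\bbx_i^*)$. So for every $T$, the average allocation gives each agent a $1-\calO(n^3/T)$ fraction of her equilibrium utility. The number of rounds in which some agent gets less than half of it lies between $2^{\Omega(n)}$ and $2^{\calO(n^3)}$.

The example also needs revenues to feed back into budgets. Setting $\alpha=0$ in \eqref{eq:pr} freezes the spending $e_i$, and gives PR in a Fisher market.

\begin{observation}
Let $\alpha=0$. In any balanced market with $\rho=1$, start from $\bbb^*$ with one agent's bids multiplied by $1+\epsilon$, where $\epsilon\ge0$. Then $u_i(\bbx_i^t)\ge w_i/(1+\epsilon)$ for all $i$ and $t$.
\end{observation}
\begin{proof}
Lemma~\ref{lem:scaling} still holds, with $E$ constant and $\one\le E\le(1+\epsilon)\one$. The map $C^t\mapsto C^{t+1}$ is monotone and homogeneous of degree one. The inequality $C^{t+1}\le(1+\epsilon)C^t$ holds for $t=0$, and hence for all $t$. Now apply \eqref{eq:utility}.
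\end{proof}

\section{Conclusion}

Lazy PR converges in GS exchange markets with normal goods, but it has no polynomial time bound that covers every agent. Even with identical linear utilities, an exponentially small perturbation of an equilibrium can leave a constant fraction of the agents with almost nothing in each of exponentially many rounds. For linear utilities, averaging the allocations restores a polynomial bound.

Several questions remain. Our initial bids are chosen with the market, and we do not know whether the lower bound holds from equal budgets and uniform bids. Our CES exponent is exponentially close to $1$, and we do not treat exponents bounded away from $1$. Finally, Theorem~\ref{thm:upper}(b) is linear in $1/p_i^*$, while our lower bound is only exponential in $\log^{1/3}(1/\min_ip_i^*)$. It would be interesting to find the true dependence on the inequality of wealth.

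\end{document}
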